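# On the exceptional sets for the functions with pseudoconvex sublevel sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function on a convex subset of $\mathbf R^n$ is known to be quasiconvex if and only if its sublevel sets are pseudoconvex at every point. For open convex domains and $n\ge2$ we obtain sharp conditions under which a set of points can be omitted from this test. A closed set can be omitted if and only if it does not contain uncountably many disjoint relatively closed sets separating one ball, and then any countable set can be omitted together with it. For $\alpha$-Hölder functions, $0<\alpha<1$, sets of finite $\alpha$-dimensional Hausdorff measure can be omitted, but some sets of $\sigma$-finite measure cannot. For continuous $W^{1,p}$ functions all Lebesgue null sets can be omitted if and only if $p>n$. For locally Lipschitz functions it suffices to apply the test on one fixed set of Hausdorff dimension one, while for every weaker concave modulus of continuity no null set suffices.

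*Keywords:* Nonsmooth analysis; Quasiconvex functions; Pseudoconvex sets; Bouligand tangent cone; Removable sets

## 1. Introduction

In this paper we strengthen the following theorem of Ivanov [10, Theorem 2]: a continuous function $f$ on a convex set $S\subset\mathbf R^n$ is quasiconvex if and only if
$$L(x)\subset x+PT(L(x),x)\tag{1}$$
for every $x\in S$. Here $L(x)$ is the sublevel set at $x$ and $PT$ is the pseudotangent cone. We show that (1) is needed only on a part of $S$. For open $S$ and $n\ge 2$ we characterize the closed sets on which (1) can be omitted. They include the closed sets of $\sigma$-finite $(n-1)$-dimensional measure and some sets of positive volume. A countable set can be omitted together with any of them. If $f$ has a concave modulus of continuity $\omega$, the countable set can be replaced by a set of finite Hausdorff measure $\mathcal H^\omega$. If $f$ is locally Lipschitz, it is enough to verify (1) on a set of Hausdorff dimension one which does not depend on $f$.

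We also prove that these conditions are sharp. The main tool is a construction of functions which are not quasiconvex, although the Bouligand cone of $L(x)$ at $x$ is the whole space for all $x$ outside a very small set. It follows, for instance, that the least Hausdorff dimension of the set where (1) fails, among the $\alpha$-Hölder functions which are not quasiconvex, is $\alpha$ for $0<\alpha<1$ and $n$ for $\alpha=1$. We do not characterize all nonclosed sets which can be omitted.

Closed sets which are pseudoconvex at all their points were studied, in Banach spaces, by Borwein and O'Brien [4] and Borwein [3]. Characterizations of lower semicontinuous quasiconvex functions by subdifferentials or normal cones were obtained by Luc [13], Aussel, Corvellec and Lassonde [1], and Aussel and Daniilidis [2]. These criteria impose their condition at all points, and we know of no earlier study of exceptional sets for (1). A different removability problem, for functions which are locally convex outside a closed set, is treated by Tabor and Tabor [17], Pokorný and Rmoutil [15], and Hruška, Pokorný and Rmoutil [8].

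Our result for Lipschitz functions rests on an idea of Preiss [16, Theorem 6.4]. He proved that every Lipschitz function is differentiable at some point of any $G_\delta$ set containing all rational lines; see also Doré and Maleva [6]. Lemma 4 below is a one-sided version of his theorem. We claim no novelty for its statement, and give a short direct proof of the form that we need.

The following notation is used throughout. Unless otherwise stated, $n\ge2$ and $S\subset\mathbf R^n$ is nonempty, open and convex. All balls $B(x,r)$ are open. A function $f:S\to\mathbf R$ is quasiconvex if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]\subset S$. We put $L(x):=\{y\in S\mid f(y)\le f(x)\}$. The Bouligand tangent cone of a set $A$ at $x\in A$ is
$$T(A,x):=\{u\mid \exists\, t_k\to+0,\ \exists\, u_k\to u\text{ with }x+t_ku_k\in A\},$$
and $PT(A,x):=\operatorname{cl}\operatorname{conv}T(A,x)$. The *exceptional set* of $f$ is
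$$E(f):=\{x\in S\mid (1)\text{ does not hold}\}.$$
It is empty if $f$ is quasiconvex. Denoting the negative polar cone by an asterisk, we have
$$\xi\in T(L(x),x)^*,\quad y\in L(x),\quad\langle\xi,y-x\rangle>0\qquad\text{imply}\qquad x\in E(f).\tag{2}$$

A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\to+0$. We write $[f]_\omega:=\sup_{x\ne y}|f(x)-f(y)|/\omega(\|x-y\|)$. The Hausdorff measure defined by the sums $\sum\omega(\operatorname{diam}A_i)$ is denoted by $\mathcal H^\omega$, and $\mathcal H^s$ corresponds to the gauge $t^s$. We consider four classes of functions on an open set:

- $C^0$, the continuous functions;
- $C^\omega$, the functions for which $[f]_\omega$ is finite on each compact subset (the $\alpha$-Hölder functions if $\omega(t)=t^\alpha$);
- $\mathrm{Lip}$, the locally Lipschitz functions;
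- $\mathcal W^{p}$, the continuous functions in $W^{1,p}_{\rm loc}$, where $1\le p\le\infty$.

A Cantor set is a set homeomorphic to the middle-thirds set. A rational line is a line through two points of $\mathbf Q^n$.

Section 2 deals with continuous functions and closed exceptional sets. Section 3 contains the conditions for Sobolev and Lipschitz functions. The counterexamples are constructed in Section 4.

## 2. Characterizations of the removable closed sets

**Definition 1.** A set $A\subset S$ is called *removable* for a class of functions on $S$ if every $f$ in this class with $E(f)\subset A$ is quasiconvex.

Thus Ivanov's theorem says that the empty set is removable for $C^0$. We say that a set separates a ball $W$ if its complement in $W$ is disconnected.

**Definition 2.** A relatively closed set $F\subset S$ is called *thin* if there is no ball $W\subset S$ such that $F\cap W$ contains uncountably many pairwise disjoint sets, each of which is closed in $W$ and separates $W$.

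The first lemma localizes the nearest point argument of [10].

**Lemma 1.** *Let $f\in C^0$ and $a\le t$. If a ball $W\subset\operatorname{conv}\{f<a\}$ meets both $\{f\le t\}$ and $\{f>t\}$, then $W$ contains a point $p\in E(f)$ with $f(p)=t$.*

**Proof.** Put $L_t:=\{f\le t\}$. Since $W$ is connected, there is $q\in W\cap\partial L_t$. Choose $z\notin L_t$ so close to $q$ that the closed ball with center $z$ and radius $\|z-q\|$ lies in $W$. This ball contains a point $p$ of $L_t$ nearest to $z$. The segment $[z,p)$ misses $L_t$, so $f(p)=t$ and $L(p)=L_t$. For $y\in L_t$ we have $2\langle z-p,y-p\rangle\le\|y-p\|^2$. Hence $z-p\in T(L_t,p)^*$. As $p$ is an interior point of $\operatorname{conv}L_t$, some $y\in L_t$ satisfies $\langle z-p,y-p\rangle>0$. Now apply (2). $\square$

**Lemma 2.** *Suppose that $f\in C^0$ is not quasiconvex.*

(a) *There are $a\in\mathbf R$ and a ball $W\subset\operatorname{conv}\{f<a\}$ with $\operatorname{cl}W\subset S$ on which $\max\{f,a\}$ is not constant.*

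(b) *For this ball and any thin set $F$ there is a nonempty open interval $J$ such that the set*
$$P_t:=(E(f)\setminus F)\cap W\cap\{f=t\}$$
*is infinite for all but countably many $t\in J$.*

**Proof.** (a) There are $x,y\in S$, $z\in(x,y)$ and $a\in\mathbf R$ with
$$\max\{f(x),f(y)\}<a<f(z).\tag{3}$$
The set $\operatorname{conv}\{f<a\}$ is open and connected, and it contains $x$ and $z$. Therefore $\max\{f,a\}$ is not locally constant on it.

(b) Let $J$ be the open interval between two different values of $\max\{f,a\}$ on $W$. For $t\in J$ put $\Gamma_t:=W\cap\partial\{f\le t\}$. The ball $W$ meets both $\{f<t\}$ and $\{f>t\}$, so $\Gamma_t$ separates it. The sets $\Gamma_t$ are pairwise disjoint, because $f=t$ on $\Gamma_t$.

Applying Lemma 1 to small balls centered on $\Gamma_t$, we see that $\Gamma_t$ lies in the closure of $E(f)\cap W\cap\{f=t\}$. Assume that $P_t$ is finite. Then $\Gamma_t\subset F\cup P_t$. Since $n\ge2$, a connected open set remains connected when finitely many points are deleted. Consequently $\Gamma_t\cap F$ separates $W$. As $F$ is thin, this can happen only for countably many $t$. $\square$

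**Theorem 1** *(Conditions for continuous functions). Let $f\in C^0$ and let $F\subset S$ be thin. Then $f$ is quasiconvex if and only if $E(f)\setminus F$ is at most countable. If $f\in C^\omega$ for a modulus $\omega$, then $f$ is quasiconvex if and only if $\mathcal H^\omega(E(f)\setminus F)<\infty$.*

**Proof.** Only the sufficiency needs proof. Assume that $f$ is not quasiconvex. By Lemma 2 the set $A:=(E(f)\setminus F)\cap W$ is uncountable, which proves the first claim.

For the second one we use the counting argument behind Eilenberg's inequality. Let $c$ be the seminorm $[f]_\omega$ on $\operatorname{cl}W$, and suppose that $\mathcal H^\omega(A)<\infty$. For each $k$ cover $A$ by nonempty subsets $A_{ki}$ of diameter less than $1/k$ such that $\sum_i\omega(\operatorname{diam}A_{ki})\le\mathcal H^\omega(A)+1$. Let $\nu_k(t)$ be the number of indices $i$ for which $t$ belongs to the smallest closed interval containing $f(A_{ki})$. Then
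$$\int_{\mathbf R}\nu_k(t)\,dt\le c\,(\mathcal H^\omega(A)+1).$$
If $P_t$ is infinite, then $\nu_k(t)\to\infty$. By Lemma 2 this holds for almost all $t\in J$, contrary to Fatou's lemma. $\square$

**Theorem 2** *(Reduction to locally constant functions). Let $\mathcal F$ be any of the classes $C^0$, $C^\omega$, $\mathrm{Lip}$, $\mathcal W^p$, and let $F\subset S$ be relatively closed. The following are equivalent:*

(i) *$F$ is removable for $\mathcal F$;*

(ii) *for every ball $W\subset S$, each function of class $\mathcal F$ on $W$ which is locally constant on $W\setminus F$ is constant.*

**Proof.** Each of these classes is local, is a vector lattice, and contains $\mathrm{Lip}$.

$1^0$) Suppose that (i) fails. Take $f\in\mathcal F$ which is not quasiconvex and satisfies $E(f)\subset F$. Let $a$ and $W$ be given by Lemma 2(a), and put $g:=\max\{f,a\}$. If a ball in $W\setminus F$ contained points $x,y$ with $g(x)<g(y)$, then Lemma 1 with $t=g(x)$ would give a point of $E(f)$ in that ball. Hence $g$ is locally constant on $W\setminus F$, and (ii) fails.

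$2^0$) Suppose that (ii) fails for a function $g$ on $W=B(c,R)$. Choose $r<R$ and $x,y\in B(c,r)$ with $g(x)\neq g(y)$. There is $z\in(x,y)$ such that $2g(z)=g(x)+g(y)$. Put $g_1:=-|g-g(z)|$, so that $g_1(x)=g_1(y)<0=g_1(z)$. Let $q(w):=m(\|w-c\|-r)$, where $m>0$ is so large that $q<g_1$ at $x$ and $y$. Define
$$f:=\max\{g_1,q\}\ \text{ on }W,\qquad f:=q\ \text{ on }S\setminus W.$$
Since $f=q$ outside $B(c,r)$, we have $f\in\mathcal F$. Also $f(z)=0>f(x)=f(y)$, so $f$ is not quasiconvex.

Let $w\in S\setminus F$. Near $w$ the function $f$ is either $q$ or the maximum of $q$ and a constant. In both cases $L(w)$ coincides near $w$ with the convex set $Q:=S\cap\{q\le f(w)\}$. Moreover $L(w)\subset Q$, because $f\ge q$. Therefore
$$L(w)\subset Q\subset w+T(Q,w)=w+T(L(w),w).$$
Thus $E(f)\subset F$, and (i) fails. $\square$

**Theorem 3** *(Characterization of the removable closed sets). A relatively closed set $F\subset S$ is removable for $C^0$ if and only if it is thin.*

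**Proof.** Thin sets are removable by Theorem 1. Suppose that $F$ is not thin, and take $W$ and an uncountable family $\{F_i\}$ as in Definition 2. Closures and boundaries below are relative to $W$. Passing to an uncountable subfamily, we may assume that two fixed rational points $a,b\in W$ lie in different components of $W\setminus F_i$ for every $i$.

$1^0$) Let $G_i$ be the component of $W\setminus F_i$ containing $a$. Let $H_i$ be the component of $W\setminus\operatorname{cl}G_i$ containing $b$. Then $\partial H_i\subset\partial G_i\subset F_i$. The set $W\setminus H_i$ is connected, since it is the union of $\operatorname{cl}G_i$ and of components of $W\setminus\operatorname{cl}G_i$, each of which has a boundary point in $\operatorname{cl}G_i$.

A ball is unicoherent: if it is the union of two relatively closed connected sets, then their intersection is connected [12, §57]. Hence $\partial H_i=\operatorname{cl}H_i\cap(W\setminus H_i)$ is connected.

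$2^0$) Let $i\ne j$. The connected set $\partial H_j$ misses $\partial H_i$, so it lies either in $H_i$ or in $W\setminus\operatorname{cl}H_i$. In the first case the connected set $W\setminus H_i$ misses $\partial H_j$ and contains $a\notin H_j$. Therefore $\operatorname{cl}H_j\subset H_i$. In the second case the connected set $\operatorname{cl}H_i$ misses $\partial H_j$ and contains $b\in H_j$. Therefore $\operatorname{cl}H_i\subset H_j$.

$3^0$) If $\operatorname{cl}H_i\subset H_j$, then the open set $H_j\setminus\operatorname{cl}H_i$ is nonempty, because $W$ is connected. Thus the sets $H_i$ are ordered like their volumes, which are distinct. Every uncountable set of reals has a subset order isomorphic to $\mathbf Q\cap(0,1)$. So we can select and relabel sets $H_r$, $r\in\mathbf Q\cap(0,1)$, such that $\operatorname{cl}H_r\subset H_s$ for $r<s$.

As in the proof of Urysohn's lemma, the function $g(x):=\inf\{r\mid x\in H_r\}$, where $\inf\emptyset:=1$, is continuous. We have $g(b)=0$ and $g(a)=1$. A ball in $W\setminus F$ meets no $\partial H_r$, so $g$ is constant on it. By Theorem 2, $F$ is not removable. $\square$

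**Example 1.** A relatively closed set which separates a ball meets all segments of an open family of parallel segments, and hence has positive measure $\mathcal H^{n-1}$. Therefore closed sets of $\sigma$-finite measure $\mathcal H^{n-1}$ are thin. Sets of topological dimension at most $n-2$ separate no ball [9, Chapter IV], so the closed ones are thin as well. In particular, a product of $n$ Cantor sets of positive length is removable in $\mathbf R^n$, although it has positive volume. On the other hand, $K\times\mathbf R^{n-1}$ is not removable for $C^0$ for any Cantor set $K\subset\mathbf R$.

**Remark 1.** The sufficient conditions of this paper apply to a continuous function on any convex set of dimension $n\ge2$. Indeed, such a function is quasiconvex if its restriction to the relative interior is, and this restriction does not enlarge $E(f)$. On an open interval $I$ countable sets are removable too, as one sees by applying Lemma 2 with $F=\emptyset$ to the function $(x_1,x_2)\mapsto f(x_1)$ on $I\times\mathbf R$. Hence our results contain [10, Theorem 2].

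## 3. Conditions for Sobolev and Lipschitz functions

We begin with a routine consequence of differentiability almost everywhere. Its range of exponents is shown to be exact in Section 4.

**Theorem 4** *(Conditions for Sobolev functions). Let $f\in\mathcal W^p$ with $p>n$. Then $f$ is quasiconvex if and only if $E(f)$ is a Lebesgue null set.*

**Proof.** The function $f$ is differentiable almost everywhere, and it is locally absolutely continuous on almost every line with a given direction [7, Sections 4.9, 6.2]. Suppose that $E(f)$ is null and (3) holds. After a small translation of $x,y,z$ we may assume that $f$ is absolutely continuous on $[x,y]$, and that almost every point of this segment is a point of differentiability outside $E(f)$.

The function $\max\{f,a\}$ is greater at $z$ than at $x$. Hence one of these points $w\in(x,z)$ satisfies $f(w)>a$ and $\langle\nabla f(w),y-w\rangle>0$. Since $\nabla f(w)\in T(L(w),w)^*$ and $y\in L(w)$, this contradicts (2). $\square$

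In the next two lemmas $f:\mathbf R^n\to\mathbf R$ is $1$-Lipschitz and $N$ is a $G_\delta$ set containing all rational lines. We put
$$Q_r(x,e):=\inf_{0<s\le r}\frac{f(x+se)-f(x)}s,\qquad D(x,e):=\lim_{r\to+0}Q_r(x,e).$$
Both functions are $1$-Lipschitz in $e$, and $Q_r$ is upper semicontinuous in $x$. The lower directional derivative $D(x,\cdot)$ is positively homogeneous.

**Lemma 3.** *Let $x,e,u\in\mathbf R^n$, $\|u\|=1$ and $\varepsilon,\eta\in(0,1)$. There is $r>0$ such that every neighborhood of $x$ contains a point $x'\in N$ with*
$$D(x',e-\eta u)\ge D(x,e)-\eta D(x,u)-\eta\varepsilon,\tag{4}$$
$$Q_r(x',e)\ge D(x,e)-112\eta/\varepsilon.\tag{5}$$

**Proof.** We may assume that $x=0$ and $f(0)=0$. Put $d:=D(0,e)$, $b:=D(0,u)\in[-1,1]$ and $c:=\varepsilon/16$. Choose $r>0$ such that
$$f(\tau e)\ge\tau(d-c\eta)\quad\text{for }0\le\tau\le2r.\tag{6}$$
There are arbitrarily small $t\in(0,r)$ with $f(\eta tu)\le\eta t(b+c)$. For such $t$ choose $y,v\in\mathbf Q^n$, $v\ne0$, with $\|y-\eta tu\|\le c\eta t$ and $\|v-(e-\eta u)\|\le c\eta$. Then
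$$\|y+\tau v-\tau e\|\le\eta(t-\tau)+2c\eta t\quad\text{for }0\le\tau\le t.\tag{7}$$

Let $m:=d-\eta b-15c\eta$ and $\varphi(\tau):=f(y+\tau v)-m\tau$. We have $\varphi(0)\le\eta t(b+2c)$. For $(1-c)t\le\tau\le t$, inequalities (6) and (7) give
$$\varphi(\tau)\ge\tau\eta(b+14c)-3c\eta t\ge\eta t(b+3c).$$
Therefore $\varphi$ attains its minimum over $[0,t]$ at some $\tau_0<(1-c)t$. The point $x':=y+\tau_0v$ belongs to $N$ and tends to $0$ with $t$. It satisfies
$$f(x'+sv)-f(x')\ge ms\quad\text{for }0\le s\le ct.$$
This implies (4). It also shows that $f(x'+se)-f(x')\ge s(d-3\eta)$ for $0\le s\le ct$.

Now let $ct\le s\le r$. From $\varphi(\tau_0)\le\varphi(0)$ we obtain $f(x')\le d\tau_0+3\eta t$. From (6) and (7) we obtain $f(x'+se)\ge(\tau_0+s)(d-c\eta)-2\eta t$. Hence
$$f(x'+se)-f(x')\ge sd-\eta s-6\eta t\ge s(d-7\eta/c),$$
and (5) follows. $\square$

The next proof follows the scheme of Preiss [16], in which a directional derivative is almost maximized. We use the quadratic perturbations of Borwein and Preiss [5].

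**Lemma 4.** *Let $x_0\in N$ and $d_0:=D(x_0,e_0)>0$, and let $W_0$ be a ball centered at $x_0$. Then there are $x\in N\cap W_0$ and $\xi\in\mathbf R^n$ such that $\langle\xi,e_0\rangle\ge d_0/2$ and $\langle\xi,u\rangle\le D(x,u)$ for all $u\in\mathbf R^n$.*

**Proof.** $1^0$) Write $N=\bigcap_{k\ge1}G_k$ with $G_k$ open, and put $\beta:=d_0/2$. Fix $\lambda_0>0$ so large that $\|e\|-\lambda_0\|e-e_0\|^2\ge d_0$ implies $\|e-e_0\|\le\beta$. For $k\ge1$ let
$$\lambda_k:=2^{-k},\qquad\rho_k:=4^{-k},\qquad\delta_k:=\lambda_k\rho_k^2.$$
Put $M:=2\lambda_0\beta+4\beta$ and $\kappa:=M+1$.

We construct decreasing sets $X_k$, points $x_k\in X_k$ and vectors $e_k$, starting from $X_0:=N\cap W_0$. Denote
$$\Theta_k(e):=\sum_{i=0}^k\lambda_i\|e-e_i\|^2,\qquad v_k(x,e):=D(x,e)-\Theta_k(e),$$
and let $a_k:=v_k(x_k,e_k)$, $d_k:=D(x_k,e_k)$.

At step $k\ge1$ choose $(x_k,e_k)\in X_{k-1}\times\mathbf R^n$ such that
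$$a_k=v_{k-1}(x_k,e_k)\ge\max\Big\{a_{k-1},\ \sup_{X_{k-1}\times\mathbf R^n}v_{k-1}-\delta_k\Big\}.\tag{8}$$
Since $v_0(x_k,e_k)\ge a_k\ge d_0$, we have $\|e_k-e_0\|\le\beta$. Consequently $\Theta_0,\dots,\Theta_k$ are $M$-Lipschitz on $\operatorname{cl}B(e_0,\beta)$. For $1\le i\le k$,
$$a_i\le a_k\le v_i(x_k,e_k)\le a_i+\delta_i-\lambda_i\|e_k-e_i\|^2.$$
Hence $\|e_k-e_i\|\le\rho_i$. The inequality $v_i(x_k,e_k)\ge a_i$ now gives $d_k\ge d_i-M\rho_i$. Thus
$$d_k-\|e_k-e_i\|\ge d_i-\kappa\rho_i.\tag{9}$$

$2^0$) Choose $r_k>0$, smaller than $r_{k-1}$ if $k\ge2$, such that $Q_{r_k}(x_k,e_k)>d_k-2\kappa\rho_k$. Take a ball $W_k$ centered at $x_k$, of radius less than $2^{-k}$, with $\operatorname{cl}W_k\subset W_{k-1}\cap G_k$. Put
$$X_k:=\{x\in N\cap W_k\mid Q_{r_k}(x,e_k)>d_k-2\kappa\rho_k\},$$
$$Y_k:=\{x\in\operatorname{cl}W_k\mid Q_{r_k}(x,e_k)\ge d_k-2\kappa\rho_k\}.$$
The set $Y_k$ is compact. For $k\ge2$ we take $W_k$ so small that
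$$Q_{r_{k-1}}(x,e_{k-1})>d_{k-1}-2\kappa\rho_{k-1}\quad\text{for all }x\in Y_k.$$
This is possible for the following reason. For $s\le r_k$ the difference quotients at $x\in Y_k$ in direction $e_{k-1}$ are at least $d_{k-1}-\frac32\kappa\rho_{k-1}$, by (9). For $r_k\le s\le r_{k-1}$ they differ from those at $x_k\in X_{k-1}$ by at most $2\|x-x_k\|/r_k$.

Thus the sets $Y_k$ decrease and $X_k\subset N\cap Y_k\subset X_{k-1}$. This completes step $k$.

$3^0$) Let $x:=\lim x_k$, $e:=\lim e_k$ and $\Theta:=\lim\Theta_k$. The last limit is a quadratic function, and the convergence is uniform on bounded sets. The point $x$ lies in all $Y_k$, hence in $N$, and hence in all $X_k$.

From $D(x,e)\ge Q_{r_k}(x,e_k)-\rho_k$ we get $D(x,e)\ge\limsup d_k$. Therefore $D(x,e)-\Theta(e)\ge a_k$ for all $k$. By (9) and (8), for every $k\ge1$ we have
$$D(x,e)-\|e-e_k\|\ge d_k-\kappa\rho_k,\tag{10}$$
$$D(x',e')-\Theta(e')\le D(x,e)-\Theta(e)+\delta_k\quad\text{for }x'\in X_k,\ e'\in\mathbf R^n.\tag{11}$$

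$4^0$) Put $\xi:=\nabla\Theta(e)$. Fix a unit vector $u$ and $\varepsilon\in(0,1)$. Let $\eta:=8^{-k}$, where $k$ is so large that $112\eta/\varepsilon<\kappa\rho_k$. Take $r$ and $x'$ from Lemma 3. By (5) and (10),
$$Q_r(x',e_k)>d_k-2\kappa\rho_k.$$
If $x'$ is close to $x$, then the quotients with $r\le s\le r_k$ are close to those at $x\in X_k$. So we may assume that $x'\in X_k$. Inequalities (4) and (11) yield
$$D(x,u)\ge\frac{\Theta(e)-\Theta(e-\eta u)}\eta-\varepsilon-\frac{\delta_k}\eta.$$
Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain $D(x,u)\ge\langle\xi,u\rangle$. By homogeneity this holds for all $u$. In particular, $\|\xi\|\le1$.

Finally, (11) with $x'=x$ shows that $\tau\mapsto\tau D(x,e)-\Theta(\tau e)$, $\tau>0$, has a maximum at $\tau=1$. Hence $\langle\xi,e\rangle=D(x,e)\ge a_0=d_0$, and so $\langle\xi,e_0\rangle\ge d_0-\beta=d_0/2$. $\square$

**Theorem 5** *(Conditions for Lipschitz functions).*

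(a) *Let $N$ be a $G_\delta$ set containing all rational lines. A function $f\in\mathrm{Lip}$ is quasiconvex if and only if (1) holds at every point of $N\cap S$. The set $N$ can be chosen with Hausdorff dimension one.*

(b) *If $\mathcal H^1(N)=0$, then some $f\in\mathrm{Lip}$ which is not quasiconvex satisfies (1) on $N\cap S$.*

**Proof.** (a) Suppose that $f$ is not quasiconvex. By continuity (3) holds on a segment with rational endpoints. Let $y$ be the endpoint so denoted in (3). As in the proof of Theorem 4, the segment contains a point $x_0\in N$ at which $f(x_0)>a$ and $f$ has a positive derivative in direction $e_0:=y-x_0$.

Multiplying $f$ and $a$ by a positive constant, we may assume that $f$ coincides near $x_0$ with a $1$-Lipschitz function on $\mathbf R^n$. Apply Lemma 4 with a ball $W_0\subset S$ of radius less than $d_0/2$ on which the two functions coincide and $f>a$. We obtain $x\in N\cap W_0$ and $\xi$ such that $\|\xi\|\le1$, $y\in L(x)$ and
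$$\langle\xi,y-x\rangle\ge d_0/2-\|x-x_0\|>0.$$
If $u\in T(L(x),x)$, the Lipschitz condition gives $D(x,u)\le0$, and hence $\langle\xi,u\rangle\le0$. By (2), $x\in E(f)\cap N$. This proves the sufficiency, and the necessity is clear.

For each $k$ the union of the rational lines is contained in a $G_\delta$ set of measure $\mathcal H^{1+1/k}$ zero. The intersection of these sets has dimension one.

(b) Let $\pi$ be the first coordinate projection and let $W\subset S$ be a ball. Since $\pi(N)$ is null, there is a compact set $K\subset\pi(W)\setminus\pi(N)$ of positive length. The function $g(x):=\mathcal H^1(K\cap(-\infty,\pi(x)])$ is Lipschitz, is not constant on $W$, and is locally constant outside $\pi^{-1}(K)$. By Theorem 2 the set $S\cap\pi^{-1}(K)$, which misses $N$, is not removable for $\mathrm{Lip}$. $\square$

## 4. Sharpness of the conditions

In this section we construct the counterexamples. We consider two cases in parallel.

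- *The Sobolev case.* A Cantor set $P\subset\mathbf R^n$ is given. A compact set is *admissible* if it lies in a congruent copy of $P$. For continuous $f\in W^{1,n}_{\rm loc}(\mathbf R^n)$ we write $[f]:=\|\nabla f\|_{L^n(\mathbf R^n)}$.
- *The modulus case.* A non-Lipschitz modulus $\omega$ and a Lebesgue null set $N$ are given. A compact set is *admissible* if it misses $N$ and has finite measure $\mathcal H^\omega$. We write $[f]:=[f]_\omega$, computed on $\mathbf R^n$.

For a unit vector $e$ and $0<\theta<1$ consider the open cone
$$C=C(e,\theta):=\{se+w\mid s>0,\ w\perp e,\ \|w\|<\theta s\}.$$

**Definition 3.** Let $V$ be a ball and let $K\subset V$ be compact. A continuous function $\psi:\mathbf R^n\to[0,1]$ is called a *$C$-well in $V$ with core $K$* if:

- $\psi$ is locally Lipschitz outside $K$, takes the value $0$, and equals $1$ outside a compact subset of $V$;
- for every $x\notin K$ with $\psi(x)<1$ there is $p\in x+C$ with $\psi(p)<\psi(x)$.

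**Lemma 5.** *Every ball $V$, of radius $\rho$ say, has a $C$-well $\psi$ with an admissible core and the following property. In the Sobolev case $[\psi]$ is less than any prescribed $\varepsilon>0$. In the modulus case $[\psi]\le c/\omega(\rho)$, where $c$ depends only on $\theta$.*

**Proof.** $1^0$) We first describe a general way to produce wells. Put $M:=3/\theta$ and $r:=\rho/4$. Suppose that $B(z,3r)\subset V$ and
$$K=\{z+se+\gamma(s)\mid s\in K_0\}.$$
Here $K_0\subset[0,r]$ is a compact set carrying a nonatomic probability measure $\mu$, and $\gamma:\mathbf R\to e^\perp$ is $(1/M)$-Lipschitz with $\gamma(0)=0$. Define
$$\Phi(s):=\mu((-\infty,s]),\qquad\nu(z+se+w):=|s|+M\|w-\gamma(s)\|\quad(w\perp e),$$
and $d:=\operatorname{dist}(\cdot,K)$. The function $\nu$ is $(M+2)$-Lipschitz.

Let $\Psi$ be continuous on $\mathbf R^n$ and locally Lipschitz outside $K$. Assume that $\Psi\ge\Phi\circ\nu$, with equality on $K$. We claim that for every $\kappa>0$ the function
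$$\psi:=\min\{1,\Psi+\kappa d\}\tag{12}$$
is a $C$-well in $V$ with core $K$.

It vanishes at the point of $K$ corresponding to $\min K_0$. If $\psi(x)<1$, then $\nu(x)<\max K_0\le r$, and so $\|x-z\|\le2r$. Suppose in addition that $x=z+se+w\notin K$. Let $\sigma$ be the least element of $K_0$ with $\sigma\ge\nu(x)$, and put $p:=z+\sigma e+\gamma(\sigma)$. Then
$$\psi(p)=\Phi(\sigma)=\Phi(\nu(x))<\psi(x).$$
Further, $\sigma-s\ge M\|w-\gamma(s)\|$, and $\sigma>s$ because $x\ne p$. Therefore $\|\gamma(\sigma)-w\|\le2(\sigma-s)/M$, which shows that $p\in x+C$. The claim is proved.

$2^0$) Consider the Sobolev case. We use the fact that points have zero $n$-capacity, as in the classical examples of continuous $W^{1,n}$ maps without Lusin's property (see [14]). Since $n\ge2$, for each $i\ge1$ there is a Lipschitz logarithmic cutoff function with values in $[0,1]$ and $W^{1,n}$ norm at most $4^{-i}$, which is supported in $B(0,4^{-i})$ and equals $1$ on some ball $B(0,\rho_i)$.

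Galvin's theorem states that for every finite Borel coloring of the unordered pairs of a Cantor set, some Cantor subset has all its pairs of one color [11, Theorem 19.7]. Color the pairs of $P$ according to their direction, using a fine finite partition of the projective space. After a rotation we obtain a Cantor subset all of whose chords lie in $\pm C(e,1/M)$.

Pass to a further Cantor subset $K$ of diameter at most $r$ which, for every $i$, is covered by $2^i$ balls of radius $\rho_i$ centered in $K$. Such a subset is obtained by choosing the pieces of a Cantor scheme small enough. Translate $K$ so that its point with the least $e$-coordinate is the center $z$ of $V$. Then $K$ is admissible and has the form required in $1^0$. Indeed, $\gamma$ extends affinely to the gaps of the Cantor set $K_0$ and by constants beyond its endpoints. We take any nonatomic probability measure $\mu$ on $K_0$.

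Taking maxima of $2^i$ translated cutoffs, we get Lipschitz functions $\chi_i:\mathbf R^n\to[0,1]$ such that $\chi_i=1$ on $K$, $\chi_i=0$ where $d\ge4^{-i}$, and $\|\chi_i\|_{W^{1,n}}\le2^{-i}$.

The function $u:=1-\Phi\circ\nu$ is continuous, nonnegative and compactly supported. The Lipschitz functions $\inf_y\{u(y)+j\|\cdot-y\|\}$ increase to $u$ uniformly. Hence $u$ is the uniformly convergent sum of nonnegative bounded Lipschitz functions $u_j$, $j\ge1$. Choose $i_j\ge j$ with $\|\chi_{i_j}u_j\|_{W^{1,n}}\le\varepsilon2^{-j-1}$, and put
$$\Psi:=1-\sum_{j\ge1}\chi_{i_j}u_j.$$
The series converges uniformly and is locally finite outside $K$. Thus $\Psi$ satisfies the assumptions of $1^0$, and $[\Psi]\le\varepsilon/2$. Since $\psi=1$ outside $V$, the well (12) satisfies $[\psi]<\varepsilon$ for small $\kappa$.

$3^0$) Consider the modulus case. Define $\ell_k$ by $\omega(\ell_k)=2^{-k}\omega(r)$. By concavity $\ell_{k+1}\le\ell_k/2$. Starting from $[0,r]$, replace each interval of length $\ell_k$ by its two end subintervals of length $\ell_{k+1}$. The limit set $K_1$ satisfies $\mathcal H^\omega(K_1)\le\omega(r)$.

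Let $\mu_1$ be the probability measure on $K_1$ obtained by splitting the mass equally at each step. An interval of length $\ell\in[\ell_{k+1},\ell_k)$ meets at most two intervals of generation $k$. Its measure is therefore at most $2^{1-k}\le4\omega(\ell)/\omega(r)$.

We may assume that $N$ is Borel. By Fubini's theorem there is a point $z$ within distance $r$ of the center of $V$ such that $\mu_1\{s\mid z+se\in N\}=0$. Choose a compact set $K_0\subset K_1$ with $\mu_1(K_0)\ge1/2$ for which $K:=z+K_0e$ misses $N$. Then $K$ is admissible. Take $\gamma=0$, and let $\mu$ be the normalized restriction of $\mu_1$ to $K_0$. We have $[\Phi]_\omega\le8/\omega(r)$. Put
$$\Psi(x):=\int_0^1\Phi\big(\nu(x)+\tau d(x)\big)\,d\tau.$$
Outside $K$ this equals $d^{-1}\int_\nu^{\nu+d}\Phi$, which is locally Lipschitz. Since $\Phi$ is nondecreasing, the assumptions of $1^0$ hold.

By concavity of $\omega$ we have $[\Psi]\le8(M+3)/\omega(r)$ and $[\min\{1,d/r\}]\le1/\omega(r)$. Hence the well (12) with $\kappa=1/r$ satisfies $[\psi]\le(8M+25)/\omega(r)$. It remains to note that $\omega(r)\ge\omega(\rho)/4$. $\square$

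**Lemma 6.** *Let $\Omega\subset\mathbf R^n$ be open, let $\eta:\Omega\to(0,\infty)$ be continuous, and let $\varepsilon>0$ and a cone $C=C(e,\theta)$ be given. Suppose that $g$ is continuous on $\mathbf R^n$ and locally Lipschitz on $\Omega$, and that $[g]<\infty$. Then there are a continuous function $h$ on $\mathbf R^n$ and an open set $\Omega'\subset\Omega$ such that:*

(i) *$\Omega\setminus\Omega'$ is a countable union of admissible sets, and $h$ is locally Lipschitz on $\Omega'$;*

(ii) *$h=g$ outside $\Omega$, and $0\le g-h<\min\{\eta,\varepsilon\}$ on $\Omega$;*

(iii) *$[h]\le[g]+\varepsilon$;*

(iv) *for every $x\in\Omega'$ there is $p\in x+C$ with $\|p-x\|<\varepsilon$ and $h(p)<h(x)$.*

**Proof.** Decreasing $\eta$, we may assume that $\eta\le\varepsilon$ and $\eta\le\operatorname{dist}(\cdot,\mathbf R^n\setminus\Omega)$.

$1^0$) There is $\alpha=\alpha(\theta)>0$ such that $(x+C)\cap B(x,R)$ always contains the closure of a ball of radius $\alpha R$. For $x\in\Omega$ let $\Lambda_x>0$ be a Lipschitz constant of $g$ near $x$. Choose $R_x>0$ so small that
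$$2R_x<\min\{1,\varepsilon,\operatorname{dist}(x,\mathbf R^n\setminus\Omega)\},$$
that $\Lambda_x$ is a Lipschitz constant of $g$ on $B_x:=B(x,R_x)$, and that $3\Lambda_xR_x<\eta$ on $B_x$. In the modulus case we also require
$$4\Lambda_xR_x\,c/\omega(\alpha R_x)\le\varepsilon,\tag{13}$$
where $c$ is the constant of Lemma 5. This is possible because $\omega$ is non-Lipschitz.

Take a ball $V_x$ of radius $\alpha R_x$ with $\operatorname{cl}V_x\subset(x+C)\cap B_x$. The set
$$O_x:=\{y\in B_x\mid\operatorname{cl}V_x\subset y+C\}$$
is an open neighborhood of $x$. Write $\Omega$ as the union of a locally finite sequence of compact sets, and cover each of them by finitely many sets $O_x$ with $x$ in that compact set. We obtain points $x_j$, $j\ge1$, such that the sets $O_j:=O_{x_j}$ cover $\Omega$. By the bound on $R_x$, the corresponding balls $B_j$ form a locally finite family in $\Omega$.

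$2^0$) Take a $C$-well $\psi_j$ in $V_j$ with an admissible core $K_j$, and put
$$\varphi_j:=g(x_j)-2\Lambda_jR_j+4\Lambda_jR_j\psi_j.$$
By Lemma 5 we can arrange that $[\varphi_j]\le\varepsilon2^{-j}$ in the Sobolev case. By (13) we can arrange that $[\varphi_j]\le\varepsilon$ in the modulus case.

Let $g_j:=\min\{g,\varphi_j\}$ on $B_j$ and $g_j:=g$ elsewhere. At the points of $\operatorname{cl}B_j$ where $\psi_j=1$ we have $\varphi_j>g$. So $g_j=g$ outside a compact subset of $V_j$. Also $0\le g-g_j\le3\Lambda_jR_j$. Define
$$h:=\inf_jg_j,\qquad\Omega':=\Omega\setminus\bigcup_jK_j.$$
Local finiteness gives (i), (ii), the openness of $\Omega'$ and the continuity of $h$ on $\Omega$. Continuity at the other points follows from $0\le g-h\le\operatorname{dist}(\cdot,\mathbf R^n\setminus\Omega)$.

$3^0$) We prove (iii). In the Sobolev case the lattice property of $W^{1,n}_{\rm loc}$ gives
$$[\min\{g_1,\dots,g_m\}]\le[g]+\sum_j[\varphi_j]\le[g]+\varepsilon.$$
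These minima converge to $h$ pointwise and locally boundedly, so (iii) follows by weak compactness.

In the modulus case it suffices to show that $g_j(y')-g_j(y)\le([g]+\varepsilon)\,\omega(\|y'-y\|)$ for all $y,y'$. This is clear if $g_j(y)=g(y)$. Otherwise $y\in B_j$ and $g_j(y)=\varphi_j(y)$. If $y'\in B_j$, we use $g_j(y')\le\varphi_j(y')$. If $y'\notin B_j$, we take $w\in[y,y']\cap\partial B_j$ and write
$$g_j(y')-g_j(y)\le\big(g(y')-g(w)\big)+\big(\varphi_j(w)-\varphi_j(y)\big).$$
The required estimate follows.

$4^0$) We prove (iv). Let $x\in\Omega'$, and suppose first that $h(x)=g(x)$. Choose $j$ with $x\in O_j$, and a zero $p\in V_j$ of $\psi_j$. Then $p\in x+C$ and
$$h(p)\le g(x_j)-2\Lambda_jR_j<g(x)=h(x).$$
Now suppose that $h(x)<g(x)$. Then $h(x)=\varphi_j(x)$ and $\psi_j(x)<1$ for some $j$. Since $x\notin K_j$, there is $p\in x+C$ with $\psi_j(p)<\psi_j(x)$. Hence $p\in V_j$ and $h(p)\le\varphi_j(p)<h(x)$. In both cases $x,p\in B_j$, so $\|p-x\|<\varepsilon$. $\square$

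**Theorem 6** *(Functions with full tangent cones). In each of the following cases there are a function $f$ on $S$ which is not quasiconvex and a set $Z$ such that*
$$T(L(x),x)=\mathbf R^n\quad\text{for all }x\in S\setminus Z.$$
*In particular, $E(f)\subset Z$.*

(a) *Given a Cantor set $P\subset\mathbf R^n$, we can have $f\in\mathcal W^n$, with $Z$ contained in countably many congruent copies of $P$.*

(b) *Given a non-Lipschitz modulus $\omega$ and a Lebesgue null set $N$, we can have $f\in C^\omega$, with $Z$ of $\sigma$-finite measure $\mathcal H^\omega$ and disjoint from $N$.*

**Proof.** Choose a ball $B(z,2\rho)\subset S$ and put
$$f_0(x):=\max\{0,1-\|x-z\|/\rho\},\qquad\Omega_0:=\mathbf R^n,\qquad\eta_0:=1.$$
Let $(e_k)$ be a sequence of unit vectors in which every member of a countable dense subset of the sphere occurs infinitely often. For $k\ge1$ put $C_k:=C(e_k,1/(k+1))$ and $\varepsilon_k:=2^{-k-2}$.

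At step $k$ apply Lemma 6 to $g=f_{k-1}$, $\Omega=\Omega_{k-1}$, $\eta=\eta_{k-1}/2$, $\varepsilon=\varepsilon_k$ and $C=C_k$. Denote the resulting function and set by $f_k$ and $\Omega_k$. The function
$$m_k(x):=\inf\{f_k(x+v)\mid v\in C_k,\ \|v\|<\varepsilon_k\}$$
is continuous, since $f_k$ is uniformly continuous on bounded sets. By (iv), $m_k<f_k$ on $\Omega_k$. We continue the construction with
$$\eta_k:=\min\{\eta_{k-1}/2,\ f_k-m_k\}\quad\text{on }\Omega_k.$$

The functions $f_k$ decrease uniformly to a continuous function $f$ with $0\le f_0-f\le1/4$. By (iii) and the lower semicontinuity of the seminorm, $[f]\le[f_0]+1/4<\infty$. We have $f(z)\ge3/4$ and $f(z\pm\rho e_1)\le0$. Hence the restriction of $f$ to $S$ is not quasiconvex.

The set $Z:=\mathbf R^n\setminus\bigcap_k\Omega_k$ is a countable union of admissible sets. Let $x\in S\setminus Z$. For every $k\ge1$,
$$f_k(x)-f(x)<\sum_{j\ge k}\frac{\eta_j(x)}2\le\eta_k(x)\le f_k(x)-m_k(x).$$
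Thus $m_k(x)<f(x)$. There is therefore $v_k\in C_k$ with $\|v_k\|<\varepsilon_k$ and
$$f(x+v_k)\le f_k(x+v_k)<f(x).$$
For large $k$ we have $x+v_k\in L(x)$. Moreover $v_k\to0$ and $v_k/\|v_k\|-e_k\to0$. Consequently the closed cone $T(L(x),x)$ contains a dense subset of the sphere, and so it equals $\mathbf R^n$. $\square$

**Corollary 1.** *Let $n\ge2$ and let $S\subset\mathbf R^n$ be nonempty, open and convex.*

(a) *Let $A\subset\mathbf R^n$ be a Borel set. The intersection of $S$ with every countable union of congruent copies of $A$ is removable for $C^0$ if and only if $A$ is at most countable. The same holds for $\mathcal W^p$ with $1\le p\le n$.*

(b) *All Lebesgue null subsets of $S$ are removable for $\mathcal W^p$ if and only if $p>n$.*

(c) *For a modulus $\omega$, there is a Lebesgue null set $N$ such that $S\setminus N$ is removable for $C^\omega$ if and only if $\omega(t)=O(t)$ as $t\to+0$.*

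(d) *For a non-Lipschitz modulus $\omega$, all subsets of $S$ of finite measure $\mathcal H^\omega$ are removable for $C^\omega$, but some subsets of $\sigma$-finite measure are not. In particular, the least Hausdorff dimension of $E(f)$, among the $\alpha$-Hölder functions which are not quasiconvex, is $\alpha$ for $0<\alpha<1$ and $n$ for $\alpha=1$.*

**Proof.** Every uncountable Borel set contains a Cantor set [11, Theorem 13.6], and $\mathcal W^n\subset\mathcal W^p\subset C^0$ for $p\le n$. So (a) follows from Theorems 1 and 6(a). Claim (b) follows from Theorems 4 and 6(a), applied with a null Cantor set. By concavity, either $\omega$ is non-Lipschitz, or $\omega(t)=O(t)$ and $C^\omega=\mathrm{Lip}$. Hence (c) follows from Theorems 5(a) and 6(b). Claim (d) follows from Theorems 1 and 6(b), and for $\alpha=1$ from Theorem 4. $\square$

**Remark 2.** All the results remain true if $PT$ is replaced in (1) by the Bouligand cone $T$. The sufficient conditions persist because $T\subset PT$. Quasiconvex functions satisfy the inclusion with $T$ everywhere, and the counterexamples in Theorems 2 and 6 satisfy it outside the stated sets.
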